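# Approximating the Pareto Frontier Beyond Trees: Dam Placement on Planar Flow Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Placing hydropower dams trades energy against sediment transport, connectivity and other ecosystem services. Wu et al. (2018) approximate the Pareto frontier of this problem when the network is a tree. Braided rivers, deltas and landscapes are not trees, and their treewidth can be of order $\sqrt n$. We give a deterministic approximation scheme for planar networks, and more generally for networks that exclude a fixed minor. It requires that the services are carried by one common flow and that dams never increase passage. For a fixed number of objectives and bounded rewards, it runs in quasi-polynomial time on acyclic networks. The same holds with cycles when the expected number of visits to each node is polynomially bounded. The proof rests on a new separator theorem: for a Markov chain on such a network, any set of nodes can be split into two large parts and a thin buffer so that the parts interact through matrices of small numerical rank. Without the excluded minor, or without the common flow, no quasi-polynomial algorithm achieves our guarantee unless SAT has randomized subexponential algorithms.

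## 1 Introduction

Many problems in computational sustainability ask where to place or remove obstacles in a network through which something moves. A dam produces energy, but it also traps sediment and stops fish. The effect of one dam depends on the other dams along the same route, and decision-makers need the whole set of trade-offs, that is, the Pareto frontier.

Wu et al. (2018) gave a fully polynomial-time approximation scheme (FPTAS) for this frontier on trees, building on rounded dynamic programming (DP) for barrier removal (Wu, Sheldon, and Zilberstein 2014a; 2014b). Later work made the method faster and applied it to more objectives (Gomes-Selman et al. 2018; Flecker et al. 2022; Bai et al. 2023). All of it assumes a tree. Related dynamic programs handle graphs of bounded treewidth (Mauá, de Campos, and Zaffalon 2012; Könen, Röglin, and Stuck 2025).

Channels, however, split and rejoin. Transport in a delta is modeled by a flow on an acyclic network (Tejedor et al. 2015), and animal dispersal by an absorbing Markov chain on a grid (Fletcher et al. 2019). These networks are planar, but their treewidth is unbounded. We know of no earlier approximation scheme for dam placement on them.

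The usual tools for planar graphs do not apply directly. The DP works on a tree because a subtree affects the rest of the network through a single edge. Every balanced cut of a square grid is crossed by $\Omega(\sqrt n)$ edges. The shifting technique (Baker 1994) sacrifices a small part of the graph in order to disconnect it. Here, blocking that part may destroy an entire service, while leaving it free of dams disconnects nothing.

We show that a suitable dam-free part is enough nevertheless. Whatever crosses it retains almost no information about where it came from.

**Our contributions:** 1) We prove a low-rank separator theorem for transient Markov chains on graphs that exclude a fixed minor. It needs no reversibility, degree bound or geometric regularity. The rank is polylogarithmic in the number of nodes, the inverse error, and the largest expected number of visits to a node. 2) We use it to approximate the Pareto frontier on such networks, when the services share one flow and dams do not increase passage. For acyclic networks with bounded rewards, this is a quasi-polynomial-time approximation scheme (QPTAS). 3) We extend the scheme to barrier removal, with a $(1+\epsilon)$ budget overrun and a small additive loss in the services. 4) Under a standard complexity assumption, we show that neither the excluded minor nor the common flow can simply be dropped.

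The closest precedent for the separator theorem is in numerical analysis. Green's functions of uniformly elliptic operators have low numerical rank between well-separated regions of Euclidean space (Bebendorf and Hackbusch 2003). An arbitrary planar chain has neither ellipticity nor a given notion of "well separated," so the regions have to be found. Our proof combines a new intersection bound for loop-erased paths with Fomin's identity (Fomin 2001), the cut-matching game (Khandekar, Rao, and Vazirani 2009; Khandekar et al. 2007), and separators for string graphs (Matoušek 2014; Lee 2017).

Section 2 states the problem and the results. Section 3 proves the separator theorem, Section 4 gives the algorithm, and Section 5 treats barrier removal and hardness.

## 2 Problem Statement

**Flow Networks:** A network has a set $V$ of $n\ge2$ nodes and a nonnegative *flow matrix* $P$ whose row sums are at most 1. The entry $P(u,v)$ is the fraction of the material at $u$ that moves next to $v$. Cycles are allowed. The *underlying graph* joins $u$ and $v$ when $P(u,v)+P(v,u)>0$. Some nodes are *sites*. A *policy* $\pi$ is the set of sites at which dams are built.

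**Definition of the Value Function:** Service $i$ is given by:

- a matrix $Q^i$ with $0\le Q^i\le P$ entrywise, which allows natural losses specific to the service;
- a passage probability $p^i_v\in[0,1]$ for each site $v$;
- a nonnegative row vector $r^i$ of sources and a nonnegative column vector $b^i$ of destinations.

Let $Q^i_\pi$ be $Q^i$ with row $v$ multiplied by $p^i_v$ for each $v\in\pi$. The *Green matrix* and the value of the service are

$$G^i_\pi=\sum_{t\ge0}(Q^i_\pi)^t=(\mathrm{Id}-Q^i_\pi)^{-1},\qquad z^i(\pi)=r^iG^i_\pi b^i. \tag{1}$$

The entry $G^i_\pi(u,v)$ is the expected number of visits to $v$ starting from $u$. We assume that each $G^i:=G^i_\emptyset$ is finite, and we let $H\ge1$ be the largest entry of these matrices. Then $H$ bounds the entries of every $G^i_\pi$. On an acyclic network, $H=1$. We scale $r^i$ and $b^i$ so that the entries of each sum to 1.

Services are maximized. We also allow *additive objectives* $\sum_{v\in\pi}h_v$ with $h_v\ge0$. These are *benefits* if maximized and *costs* if minimized. There are $m$ objectives in total. All data are rational, $N$ is the input length, and logarithms are to base 2 unless indicated.

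**Example:** A channel splits evenly around an island and rejoins. Each arm has a site with passage probability $0.2$. With zero, one or two dams, the fraction of sediment that arrives is $1$, $0.6$ or $0.2$.

**Application to the Hydropower Dam Placement Problem:** Direct a river tree toward its mouth and subdivide each edge by a site. Put $P=1$ on every edge, and let $b^i$ indicate the mouth. Then (1) gives the sediment objective of Wu et al. (2018), and with $p^i_v=0$ it gives their connectivity objective. Energy is a benefit and seismic risk is a cost. On a braided river, this connectivity objective counts each segment in proportion to the share of its flow that reaches the mouth without meeting a dam.

**Definition 1.** Let $\epsilon,\eta\in(0,1)$. A policy set $S$ *$(\epsilon,\eta)$-approximates the Pareto frontier* if for every policy $\pi$ there is a $\pi'\in S$ such that:

- each benefit of $\pi'$ is at least $1-\epsilon$ times that of $\pi$;
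- each cost of $\pi'$ is at most $1+\epsilon$ times that of $\pi$;
- $z^i(\pi')\ge z^i(\pi)-\eta$ for each service.

**Theorem 1.** *Suppose the underlying graph is planar, or more generally excludes a fixed minor. A deterministic algorithm $(\epsilon,\eta)$-approximates the Pareto frontier in time*

$$\exp\!\Big(O\big((m\,\epsilon^{-1}\log(nH/\eta))^{c_0}\big)\Big)\cdot N^{O(m)},$$

*where $c_0$ is an absolute constant.*

Wu et al. assume that rewards lie between two positive constants. A weaker form of that assumption makes our guarantee multiplicative.

**Corollary 1.** *In Theorem 1, suppose each $b^i$ indicates a root node. Suppose that, before scaling, all entries of $r^i$ are at most $C$ and the root entry is at least $c$, for constants $C,c>0$. If the network is acyclic, or more generally $H\le n^{O(1)}$, then every objective can be approximated within a factor $1\pm\epsilon$ in time quasi-polynomial in $N$, for fixed $m$ and $\epsilon$.*

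**Proof.** After scaling, every policy has $z^i(\pi)\ge c/(nC)$. Take $\eta=\epsilon c/(nC)$. ∎

The next theorem, proved in Section 5, explains the two structural hypotheses.

**Theorem 2.** *Suppose that, for all fixed $\epsilon$ and $\eta$, the frontier of three objectives can be $(\epsilon,\eta)$-approximated in quasi-polynomial time on either of the following classes:*

*(a) all acyclic networks;*

*(b) planar acyclic networks in which each service may have its own flow matrix.*

*Then, for every $\xi>0$, SAT instances of size $\nu$ can be solved in randomized time $2^{O(\nu^\xi)}$.*

## 3 Low-Rank Separators

We write $G[A,B]$ for the submatrix with rows $A$ and columns $B$.

**Definition 2.** The *$\theta$-rank* of a matrix is the least rank of a matrix that differs from it by at most $\theta$ in every entry.

**Theorem 3.** *Let the underlying graph of $P$ exclude a fixed minor. Let $0\le Q^1,\dots,Q^m\le P$ have Green matrices $G^i$ with entries at most $H$. For every $U\subseteq V$ with $|U|\ge2$, every integer $M\ge1$ and every $\theta\in(0,1)$, there are sets*

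$$A_0\subseteq A_1\subseteq\dots\subseteq A_M\subseteq U,\qquad |A_0|\ge\tfrac1{10}|U|,\qquad |A_M|\le\tfrac9{10}|U|,$$

*with the following property. For all $i$ and all $1\le j\le M$, both $G^i[A_{j-1},U\setminus A_j]$ and $G^i[U\setminus A_j,A_{j-1}]$ have $\theta$-rank at most*

$$K=O\big((mM\log^2(2nH/\theta))^{14}\big).$$

*The sets can be found deterministically in time $2^KN^{O(1)}$.*

The theorem offers $M$ balanced splits of $U$. Their *buffers* $A_j\setminus A_{j-1}$ are disjoint, so for any weighting of $U$, one of them carries at most a $1/M$ fraction of the weight.

In outline, we try to produce the splits by Gaussian elimination. If this always fails, we obtain large minors of the Green matrices, and hence families of disjoint paths that connect many nodes as well as an expander does. In a planar graph, such paths must intersect often. We first show that paths following a common flow do not.

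### 3.1 Intersections of Loop-Erased Paths

Fix $Q\in\{Q^1,\dots,Q^m\}$, with Green matrix $G$. The weight $Q(\omega)$ of a walk $\omega$ is the product of the entries of $Q$ along it. Its *loop erasure* $\mathrm{LE}(\omega)$ is the simple path obtained by deleting cycles in the order in which they close.

A *linkage* $\sigma$ is a set of ordered pairs $(s_a,t_a)$ of nodes, with the $s_a$ distinct and the $t_a$ distinct. A *realization* $\gamma$ is a family of pairwise node-disjoint simple paths $\gamma_a$ from $s_a$ to $t_a$. A path may be a single node. With $V(\gamma)$ denoting the set of nodes used, put

$$\mu(\gamma)=\det G[V(\gamma),V(\gamma)]\prod_aQ(\gamma_a),\qquad Z(\sigma)=\sum_{\gamma\text{ realizes }\sigma}\mu(\gamma),$$

and $Z(\emptyset)=1$. We write $\sigma-a$ and $\gamma-a$ for the results of removing pair $a$ and its path. The following facts are known.

**Proposition 1.**

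*(i) $\mu(\gamma)=\mu(\gamma-a)\sum_\omega Q(\omega)$, where the sum is over walks that avoid $V(\gamma-a)$ and have $\mathrm{LE}(\omega)=\gamma_a$.*

*(ii) $\mu(\gamma)\ge0$ and $Z(\sigma)\le H^{|\sigma|}$.*

*(iii) If $|I|=|J|$, then $\det G[I,J]=\sum_\sigma\pm Z(\sigma)$, where the sum is over bijections $\sigma$ from $I$ to $J$.*

**Proof.** Let $G^{(F)}$ be the Green matrix of the walks that avoid a set $F$. It is the Schur complement of $G[F,F]$ in $G$, so

$$G^{(F)}(v,v)=\frac{\det G[F\cup\{v\},F\cup\{v\}]}{\det G[F,F]}.$$

Let $\gamma_a=(v_0,\dots,v_l)$ and $F_j=V(\gamma-a)\cup\{v_0,\dots,v_{j-1}\}$. Splitting a walk at its last visits to $v_0,v_1,\dots$ shows that the sum in (i) equals $Q(\gamma_a)\prod_jG^{(F_j)}(v_j,v_j)$. The product telescopes, which proves (i).

All walks from $s_a$ to $t_a$ together have weight at most $H$, so (ii) follows by induction.

By (i), $Z(\sigma)$ is the total weight of the tuples of walks that connect the pairs of $\sigma$ and in which each walk avoids the loop erasures of the earlier ones. With this interpretation, (iii) is Theorem 6.1 of Fomin (2001). ∎

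Call $\sigma$ *$R$-stable* if $Z(\sigma)>0$ and $Z(\sigma-a)\le2^RZ(\sigma)$ for every pair $a$. A *random realization* of $\sigma$ takes the value $\gamma$ with probability $\mu(\gamma)/Z(\sigma)$.

**Proposition 2.** *Let $R\ge0$, and let $\sigma$ and $\sigma'$ be $R$-stable linkages for matrices $Q,Q'\in\{Q^1,\dots,Q^m\}$. Let $\gamma$ and $\gamma'$ be independent random realizations. The expected number of pairs $(a,b)$ such that $\gamma_a$ meets $\gamma'_b$ is at most*

$$(|\sigma|+|\sigma'|)(R+\log H+3).$$

**Proof.** Put $F_a=V(\gamma-a)$ and $F'_b=V(\gamma'-b)$. Start a Markov chain with transition matrix $P$ at a node $v$. Let $f_{ab}(v)$ be the probability that it enters $F'_b$ strictly before any visit to $F_a$. Define $f'_{ab}(v)$ with the two sets exchanged. The two events are disjoint, so $f_{ab}(v)+f'_{ab}(v)\le1$.

Charge $(a,b)$ to $a$ if some $v\in\gamma_a\cap\gamma'_b$ has $f_{ab}(v)\le1/2$. Charge it to $b$ if some such $v$ has $f'_{ab}(v)\le1/2$. Every intersecting pair is charged. By symmetry, it suffices to bound the expectation of the number $\chi_a$ of pairs charged to $a$.

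Fix $\gamma'$ and $\gamma-a$. They determine the disjoint sets

$$B_b=\{v\in\gamma'_b:f_{ab}(v)\le1/2\},$$

and $\chi_a$ is the number of these sets that $\gamma_a$ meets. Run the chain $Q$ from $s_a$, killing it when it enters $F_a$. Suppose it has just visited a new set $B_b$, at a node $v$. To visit another new set, it must enter $F'_b$ strictly before $F_a$. Since $Q\le P$, this has probability at most $f_{ab}(v)\le1/2$. By the strong Markov property, the chain visits at least $x$ different sets with probability at most $2^{1-x}$.

Now consider the walks from $s_a$ to $t_a$ that avoid $F_a$ and meet at least $x$ of the sets. Splitting each one when it first meets its $x$-th set shows that their total weight is at most $2^{1-x}H$. A walk contains its loop erasure. So Proposition 1(i), summed over $\gamma-a$, gives

$$\Pr[\chi_a\ge x\mid\gamma']\le2^{1-x}H\,\frac{Z(\sigma-a)}{Z(\sigma)}\le2^{R+\log H+1-x}.$$

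Summing the minimum of this bound and 1 over $x\ge1$ gives $\mathbb E\chi_a\le R+\log H+3$. ∎

### 3.2 Pivoting

Fix $U$, $M$ and $\theta$, and set

$$L=\lceil\log(2nH/\theta)\rceil,\quad T=2mML,\quad R=2TL,\quad k=C_0(TL)^{13},\quad K=200kTL.$$

The integer $C_0$ depends only on the excluded minor and is chosen in Section 3.3. If $|U|\le K$, Theorem 3 holds with every $A_j$ equal to the same set of $\lfloor|U|/2\rfloor$ nodes. We therefore assume $|U|>K$.

Let $\Gamma_1,\dots,\Gamma_T$ run cyclically through the $2m$ matrices $G^i[U,U]$ and $G^i[U,U]^\top$. We call the indices $1,\dots,T$ *layers*. A *pivot system* chooses, for each layer $\ell$, sets $I_\ell,J_\ell\subseteq U$ of equal size at most $k$ such that $\Gamma_\ell[I_\ell,J_\ell]$ is nonsingular. Empty sets are allowed. There are at most $(n+1)^{2kT}$ pivot systems. The *residual* in layer $\ell$ is

$$E_\ell=\Gamma_\ell-\Gamma_\ell[U,J_\ell]\,\Gamma_\ell[I_\ell,J_\ell]^{-1}\,\Gamma_\ell[I_\ell,U].$$

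It differs from $\Gamma_\ell$ by a matrix of rank at most $k$, and it vanishes on the rows $I_\ell$ and the columns $J_\ell$. For $u\notin I_\ell$ and $v\notin J_\ell$,

$$|\det\Gamma_\ell[I_\ell\cup\{u\},J_\ell\cup\{v\}]|=|E_\ell(u,v)|\cdot|\det\Gamma_\ell[I_\ell,J_\ell]|. \tag{2}$$

For $S\subseteq U$, let $\mathrm{Reach}_0(S)=S$. Obtain $\mathrm{Reach}_\ell(S)$ from $\mathrm{Reach}_{\ell-1}(S)$ by adding every $v$ such that $|E_\ell(u,v)|\ge\theta$ for some $u\in\mathrm{Reach}_{\ell-1}(S)$. A node $u$ is *confined* if $|\mathrm{Reach}_T(\{u\})|\le\frac9{10}|U|$. A pivot system is *separating* if at least $|U|/10$ nodes are confined.

**Proposition 3.** *Given a separating pivot system, sets as in Theorem 3 can be computed in polynomial time.*

**Proof.** Let $w=2mM$, and let $S_0$ be the set of confined nodes. At stage $a=0,1,\dots$ we hold a set $S_a\subseteq S_0$ with $|\mathrm{Reach}_{aw}(S_a)|\ge|U|/10$. We stop if $|\mathrm{Reach}_{(a+1)w}(S_a)|\le\frac9{10}|U|$.

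Otherwise $S_a$ is not a singleton, because its nodes are confined. Split it into two halves. Reach commutes with unions, so one half reaches more than $\frac9{20}|U|$ nodes by layer $(a+1)w$. Call that half $S_{a+1}$. The process stops at a stage $a\le\lceil\log n\rceil\le L-1$, so it never goes beyond layer $T$.

At the last stage, put $A_j=\mathrm{Reach}_{aw+2mj}(S_a)$. Each of the $2m$ matrices occurs as $\Gamma_\ell$ in one of the layers that lead from $A_{j-1}$ to $A_j$. For that layer, all entries of $E_\ell[A_{j-1},U\setminus A_j]$ are less than $\theta$ in absolute value. Hence $\Gamma_\ell[A_{j-1},U\setminus A_j]$ has $\theta$-rank at most $k$. ∎

It remains to show that a separating system exists. A *chain* from $x$ to $y$ is a sequence of linkage pairs that forms a walk from $x$ to $y$ when the pairs are viewed as undirected edges. The next proof represents $U$ by a random sample, an idea used for ordinary separators by Feige and Mahdian (2006).

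**Proposition 4.** *Suppose no pivot system is separating. Then there is a set $W\subseteq U$ of $K$ terminals with the following property. For all disjoint $X,Y\subseteq W$ of size at least $K/4$, there are:*

- *$T$ linkages, each $R$-stable for one of the $Q^i$ and each with at most $k$ pairs;*
- *a matching of size at least $k/2$ between $X$ and $Y$;*
- *a chain joining the two ends of each matching edge, such that no pair of any linkage is used twice.*

**Proof.** *Choosing $W$.* For each pivot system, consider the set of confined nodes and, for each unconfined node $u$, the set $U\setminus\mathrm{Reach}_T(\{u\})$. All these sets have fewer than $|U|/10$ elements. Their number is at most $(n+1)^{2kT+1}\le2^{3kTL}<e^{K/50}$. By Hoeffding's inequality for sampling without replacement, a random $K$-subset of $U$ has at least $K/5$ elements in a given one of them with probability at most $e^{-K/50}$. Fix a set $W$ that has fewer than $K/5$ elements in each.

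*Building large minors.* Start with the empty pivot system and repeat the following step $k$ times. Each of $X$ and $Y$ has more than $K/5$ terminals that have not yet been chosen. So we can choose a new unconfined $x\in X$, and then a new $y\in Y\cap\mathrm{Reach}_T(\{x\})$. There is a sequence $x=u_0,u_1,\dots,u_T=y$ such that $|E_\ell(u_{\ell-1},u_\ell)|\ge\theta$ whenever $u_\ell\ne u_{\ell-1}$. In each such layer, add $u_{\ell-1}$ to $I_\ell$ and $u_\ell$ to $J_\ell$. Both are new elements, because the residual entry is nonzero. By (2), the result is again a pivot system. At the end,

$$|\det\Gamma_\ell[I_\ell,J_\ell]|\ge\theta^k\quad\text{for every }\ell.$$

*From minors to chains.* By Proposition 1(iii), each layer has a bijection $\sigma_\ell$ between $I_\ell$ and $J_\ell$ with $Z(\sigma_\ell)\ge(\theta/n)^k$. As a linkage, it runs from $I_\ell$ to $J_\ell$, or from $J_\ell$ to $I_\ell$ if $\Gamma_\ell$ is a transpose.

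Place a token on each of the $k$ chosen terminals of $X$. In layer $\ell$, simultaneously move one token from each $u\in I_\ell$ to its partner in $J_\ell$. By induction, the multiset of token positions after layer $\ell$ equals the multiset of the $\ell$-th terms of the $k$ sequences above. Hence the moves are possible, and the tokens finish on the $k$ chosen terminals of $Y$. This gives a matching of size $k$, with chains that use every pair once.

*Making the linkages stable.* While some $\sigma_\ell$ is not $R$-stable, delete a pair whose removal multiplies $Z(\sigma_\ell)$ by more than $2^R$. By Proposition 1(ii), $Z(\sigma_\ell)$ never exceeds $H^k$. So each layer loses at most $k\log(nH/\theta)/R\le k/(2T)$ pairs. At least $k/2$ chains remain intact, and we keep their matching edges. ∎

### 3.3 Using the Excluded Minor

We need the following published result.

> Take a finite family of connected node sets in a graph that excludes a fixed minor. Suppose its intersection graph has $e\ge2$ edges. Then deleting $O(e^{2/3})$ members leaves no component with more than two thirds of the family.

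For planar graphs, this follows from the stronger bound $O(\sqrt e\log e)$ of Matoušek (2014, Theorem 1). For any fixed excluded minor, it follows from the bound $O(\sqrt e)$ of Lee (2017, Theorem 1.1).

**Proposition 5.** *If $C_0$ is large enough, some pivot system is separating.*

**Proof.** Suppose not, and take $W$ from Proposition 4. We collect matchings in rounds, following the entropy argument of Khandekar et al. (2007). Each terminal $u$ holds a probability distribution $\phi_u$ on $W$, initially the point mass at $u$. Call a partition $W=X_0\cup Y_0$ *sparse* if both sides have at least $K/3$ terminals and it cuts at most $K/100$ of the matching edges collected so far, counted with multiplicity.

While a sparse partition exists, choose one and put

$$X=\{u\in X_0:\phi_u(Y_0)\le\tfrac1{10}\},\qquad Y=\{u\in Y_0:\phi_u(X_0)\le\tfrac1{10}\}.$$

Apply Proposition 4 to $X$ and $Y$. For each edge $xy$ of the new matching, replace both $\phi_x$ and $\phi_y$ by their average.

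We check that $X$ and $Y$ are large enough. The sum $\sum_{u\in X_0}\phi_u(Y_0)$ was initially zero. It has changed only when we averaged across an edge cut by the partition, and then by at most $1/2$. It is therefore at most $K/200$. Hence $|X|\ge K/3-K/20>K/4$, and the same holds for $Y$.

Averaging across $xy$ increases the total entropy of the distributions by twice the mutual information between a fair choice of $x$ or $y$ and a sample from the chosen distribution. The side of the partition containing the sample identifies the choice with error at most $1/10$. By Fano's inequality, the increase is more than one bit. The total entropy never exceeds $K\log K\le KL$. Thus the process ends with at most $KL$ matching edges, after at most $2KL/k=400TL^2$ rounds. At that point, no sparse partition exists.

We have collected at most $400(TL)^2$ stable linkages. Now choose a random realization of each, independently. Paths in the same realization are disjoint. By Proposition 2, the expected total number of intersecting pairs of paths is $O(k(TL)^5)$. Fix an outcome that meets this bound.

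For each matching edge, let its *region* be the union of the paths that realize its chain. A region is connected in the underlying graph and contains both ends of its matching edge. Different regions use different paths, so the intersection graph of the regions has $O(k(TL)^5)$ edges.

Apply the quoted separator result repeatedly to every component with more than $K/6$ regions. There are at most $KL$ regions. So this takes $O(L)$ levels, with at most $6L$ such components on each level. The number of deleted regions is

$$O\big(L^2(k(TL)^5)^{2/3}\big)=O\big(k^{2/3}(TL)^{16/3}\big).$$

Since $k=C_0(TL)^{13}$, this is at most $2kTL=K/100$ when $C_0$ is large enough.

For each remaining component, form a group from the ends of its matching edges. Each group has at most $K/3$ terminals. The groups are disjoint, since regions with a common end intersect. Make every other terminal a group by itself. Adding groups one at a time, we obtain a set $X_0$ with $K/3\le|X_0|\le2K/3$. The partition $(X_0,W\setminus X_0)$ cuts only matching edges whose regions were deleted. It is therefore sparse, which is a contradiction. ∎

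**Proof of Theorem 3.** Enumerate the at most $(n+1)^{2kT}\le2^{K/100}$ pivot systems. One of them is separating, by Proposition 5. Apply Proposition 3 to it. ∎

## 4 Dynamic Programming and Rounding

We use Theorem 3 to arrange most of the sites in a binary tree, and then run a rounded DP on that tree. The DP follows Wu et al. (2018), except that a partial policy is summarized by one matrix per service instead of one number. Set

$$D=\lceil\log_{10/9}n\rceil,\qquad M=\lceil2mD/\epsilon\rceil,\qquad\delta=\frac{\eta}{n(1+nH)^2},\qquad\theta=\frac{\delta}{12n^2H^2},$$

and let $K$ be given by Theorem 3.

### 4.1 Decomposing the Sites

Each sequence $(j_1,\dots,j_D)\in\{1,\dots,M\}^D$ defines a *decomposition*. Start with the set of all sites, at level 1. To process a set $U$ with $|U|\ge2$ at level $d$, apply Theorem 3 and give $U$ the children $A_{j_d-1}$ and $U\setminus A_{j_d}$. The sites in the buffer are *discarded*: they stay in the network, but we build no dams there.

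Both children are nonempty and have at most $\frac9{10}|U|$ elements. So the tree has depth at most $D$, fewer than $n$ internal nodes, and singletons as leaves.

**Proposition 6.** *For every policy $\pi$ there is a decomposition such that removing the discarded sites from $\pi$ keeps at least a $1-\epsilon/2$ fraction of each benefit. This removal decreases no service and increases no cost.*

**Proof.** Choose the sequence uniformly at random. The set containing a given site at level $d$ depends only on $j_1,\dots,j_{d-1}$, and the $M$ buffers of that set are disjoint. So each site is discarded with probability at most $D/M$. Consider the fraction lost from each nonzero benefit of $\pi$. The sum of these fractions has expectation at most $mD/M\le\epsilon/2$, so it is at most $\epsilon/2$ for some sequence. The second claim follows from (1) and $p^i_v\le1$. ∎

Fix a decomposition. For a node of its tree, let the *cluster* $X$ be the set of undiscarded sites below that node, and let $Y$ be the set of all other undiscarded sites. Each site of $Y$ lies in the sibling of the node or of one of its ancestors. There are at most $D$ such siblings, so

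$$G^i[X,Y]\text{ and }G^i[Y,X]\text{ have }\theta\text{-rank at most }DK. \tag{3}$$

### 4.2 Approximation with Rounding

The *signature* of a partial policy $\pi\subseteq X$ consists of one matrix for each service:

$$\begin{pmatrix}r^iG^i_\pi b^i&(r^iG^i_\pi)[Y]\\(G^i_\pi b^i)[Y]&G^i_\pi[Y,Y]\end{pmatrix}.$$

It is computed on the whole network, with dams only at $\pi$. Its entries lie in $[0,H]$. The distance between two signatures is the largest difference between corresponding entries.

We show that partial policies with close signatures are interchangeable, and that few signatures can be far apart. In the next two proofs, we drop the index $i$. For a set $\omega$ of sites, $\Delta_\omega$ is the diagonal matrix with entries $1-p_v$ on $\omega$ and zeros elsewhere. Note that every matrix $QG_\pi$ has entries in $[0,H]$.

**Proposition 7.** *If $\pi,\pi'\subseteq X$ have signatures within distance $\delta$, then $|z^i(\pi\cup\omega)-z^i(\pi'\cup\omega)|\le\eta/n$ for every $\omega\subseteq Y$ and every service.*

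**Proof.** Put $A=\mathrm{Id}-Q_\pi$, $A'=\mathrm{Id}-Q_{\pi'}$ and $\Xi=G_\pi-G_{\pi'}$. Then $A'-A=A\Xi A'$. Building the dams of $\omega$ adds $\Delta_\omega Q$ to both $A$ and $A'$. Therefore

$$\begin{aligned}G_{\pi\cup\omega}-G_{\pi'\cup\omega}&=G_{\pi\cup\omega}\,A\,\Xi\,A'\,G_{\pi'\cup\omega}\\&=(\mathrm{Id}-G_{\pi\cup\omega}\Delta_\omega Q)\,\Xi\,(\mathrm{Id}-\Delta_\omega QG_{\pi'\cup\omega}).\end{aligned}$$

The matrices $Q$ and $Q_\pi$ agree on the rows of $\omega$, so $\Delta_\omega QG_\pi=\Delta_\omega(G_\pi-\mathrm{Id})$. The same holds for $\pi'$. Hence $\Delta_\omega Q\Xi=\Delta_\omega\Xi$, and

$$z(\pi\cup\omega)-z(\pi'\cup\omega)=(r-x)\,\Xi\,(b-y),$$

where $x=rG_{\pi\cup\omega}\Delta_\omega$ and $y=\Delta_\omega QG_{\pi'\cup\omega}b$. Both vectors are supported on $Y$ and have entries in $[0,H]$. The expanded product thus involves only differences of signature entries. Its absolute value is at most $(1+nH)^2\delta=\eta/n$. ∎

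**Proposition 8.** *A family of partial policies on $X$ whose signatures are pairwise more than $\delta$ apart has at most $(9H/\delta)^{m(DK+1)^2}$ members.*

**Proof.** The resolvent identity gives both $G_\pi=G-G\Delta_\pi QG_\pi$ and $G_\pi=G-G_\pi\Delta_\pi QG$. Substituting the second into the first yields

$$G_\pi=G-G\,B_\pi\,QG,\qquad B_\pi=\Delta_\pi-\Delta_\pi QG_\pi\Delta_\pi.$$

The matrix $B_\pi$ is supported on $X\times X$, and its entries have absolute value at most $H$. Also, $QG=G-\mathrm{Id}$ agrees with $G$ on $X\times Y$. So each matrix of the signature is a fixed matrix minus $\Phi\,B_\pi[X,X]\,\Psi$. Here $\Phi$ is $G[Y,X]$ with one extra row, and $\Psi$ is $G[X,Y]$ with one extra column. Neither depends on $\pi$, and both have entries in $[0,H]$.

By (3), we can change the entries of $\Phi$ and $\Psi$ by at most $\theta$ so that both have rank at most $DK+1$. This changes each entry of the product by at most $3n^2H^2\theta=\delta/4$. As $\pi$ varies, the changed product stays in a linear space of dimension at most $(DK+1)^2$.

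Taking all services together, every signature is within $\delta/4$ of a point in one affine space of dimension $d\le m(DK+1)^2$. For our family, these points are pairwise more than $\delta/2$ apart and lie within distance $2H$ of any one of them. Comparing volumes of balls in that space bounds their number by $(1+8H/\delta)^d\le(9H/\delta)^d$. ∎

Divide the positive reals into intervals whose endpoints are the powers of $1+\epsilon/(2n)$. Two partial policies have the same *type* if, for every additive objective, their values are both zero or lie in the same interval. There are $(N/\epsilon)^{O(m)}$ types.

**Algorithm:** For each of the $M^D$ decompositions, compute a list of partial policies for every cluster, from the leaves to the root.

1. At a leaf $\{v\}$, the list contains $\emptyset$ and $\{v\}$.
2. At an internal node, go through all unions of one policy from each child's list. Keep a union unless a policy already kept has the same type and a signature within distance $\delta$.

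Return the union of the root lists. Dominated policies may be removed from it.

**Proof of Theorem 1.** Let $\pi$ be any policy. Take the decomposition from Proposition 6 and remove the discarded sites from $\pi$.

We now modify this policy, processing the internal nodes from the bottom up. When we reach a cluster $X$, the current policy restricted to each child of $X$ belongs to that child's list. So its restriction to $X$ is one of the unions considered in step 2. Replace this restriction by a kept policy of the same type whose signature is within $\delta$.

By Proposition 7, one replacement changes each service by at most $\eta/n$. It changes each additive objective by a factor of at most $1+\epsilon/(2n)$ in either direction. After fewer than $n$ replacements, the policy is in the root list. Compared with $\pi$:

- each service has fallen by at most $\eta$;
- each cost has grown by a factor of at most $e^{\epsilon/2}\le1+\epsilon$;
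- each benefit retains a fraction of at least $(1-\epsilon/2)e^{-\epsilon/2}\ge1-\epsilon$.

For the running time, note that $D$, $M$, $K$ and $\log(H/\delta)$ are all polynomial in $m\epsilon^{-1}\log(nH/\eta)$. Each decomposition takes time $2^KN^{O(1)}$ to construct. By Proposition 8, each list has at most

$$\Lambda=(N/\epsilon)^{O(m)}(9H/\delta)^{m(DK+1)^2}$$

members. Signatures are computed exactly by matrix inversion, and step 2 makes at most $\Lambda^3$ comparisons at each node. Multiplying by the $M^D$ decompositions gives the stated bound. ∎

## 5 Barrier Removal and Hardness

**Barrier Removal:** In restoration problems (Wu, Sheldon, and Zilberstein 2014a), every site already has a barrier, and removing the barrier at $v$ costs $c_v\ge0$. For a set $F$ of removals, let $c(F)$ be its cost and let $y^i(F)$ be the value of service $i$ with all other barriers in place. The budget may be tiny compared with the total cost of all sites, so clearing the buffers could be too expensive. We first reduce the set of candidate sites.

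**Theorem 4.** *Under the hypotheses of Theorem 1, let there be $m$ services and a budget $B>0$. Within a time bound of the same form, one can compute a family of removal sets, each of cost at most $(1+\epsilon)B$, with the following property. For every $F$ with $c(F)\le B$, some member $F'$ satisfies*

$$y^i(F')\ge y^i(F)-\epsilon z^i(\emptyset)-\eta\quad\text{for all }i,$$

*where $z^i(\emptyset)$ is the value of the service without barriers.*

**Proof.** Ignore services with $z^i(\emptyset)=0$, and put $y=\sum_iy^i/z^i(\emptyset)$. This function takes values in $[0,m]$. Each walk contributes to $y^i(F)$ a nonnegative multiple of $\prod_{v\notin F}(p^i_v)^{n_v}$, where $n_v$ counts its departures from site $v$. The gain from adding a site to $F$ is nonnegative and can only grow as $F$ grows. So each $y^i$ is nondecreasing and supermodular.

By submodular minimization (Grötschel, Lovász, and Schrijver 1981), we can find in polynomial time a set $F_0$ that maximizes $y(F)-(\epsilon/B)c(F)$. Comparison with the empty set gives $c(F_0)\le mB/\epsilon$. If $c(F)\le B$, then supermodularity and the optimality of $F_0$ give

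$$y(F)-y(F\cap F_0)\le y(F\cup F_0)-y(F_0)\le\epsilon.$$

Each service contributes a nonnegative amount to the left side. Hence $y^i(F\cap F_0)\ge y^i(F)-\epsilon z^i(\emptyset)$.

Make the barriers outside $F_0$ permanent, which only decreases the $Q^i$. Apply Theorem 1 with sites $F_0$, accuracy $(\epsilon^2/m,\eta)$, and the benefit $c(\pi)$, which is the money saved by keeping the barriers in $\pi$. Some returned policy $\pi'$ approximates $F_0\setminus F$. The set $F'=F_0\setminus\pi'$ has the required service values, and

$$c(F')\le c(F\cap F_0)+(\epsilon^2/m)\,c(F_0)\le(1+\epsilon)B.$$

We output all sets $F_0\setminus\pi'$ that meet this cost bound. ∎

**Hardness:** We use the quasi-random PCP of Khot (2006), in the following form. For every $\xi>0$ there are an integer $t$, constants $\alpha>\beta$, and a randomized reduction that runs in time $2^{O(\nu^\xi)}$ on SAT instances of size $\nu$. It produces a family of $t$-tuples over a ground set, in which all elements occur equally often. If the instance is satisfiable, some half of the ground set contains at least an $\alpha$ fraction of the tuples. Otherwise, every half contains at most a $\beta$ fraction.

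**Proof of Theorem 2.** Let $\eta=\epsilon<(\alpha-\beta)/(3t+1)$. All passage probabilities below are zero, and all sizes are given as fractions. Suppose a half $S$ contains an $\alpha^*\ge\alpha$ fraction of the tuples. In each case, we recover from some returned policy a set $S'$ of size at most $\frac12+\epsilon$ that contains at least an $\alpha-(2t+1)\epsilon$ fraction of the tuples.

(a) Create a root, a site for each tuple, and a site for each element. A tuple sends a $1/t$ share of its flow to each of its entries, and each element sends all its flow to the root. The service starts uniformly on the tuples and ends at the root. The two benefits are the fractions of tuple sites and of element sites that have dams.

Consider the policy that builds everywhere except on $S$ and on the tuples inside $S$. A policy that approximates it has service value at least $\alpha^*-\epsilon$. It leaves open between $\alpha^*-\epsilon$ and $\alpha^*+\epsilon$ of the tuples, and a set $S'$ of at most $\frac12+\epsilon$ of the elements. An open tuple that is not inside $S'$ loses at least $1/t$ of its flow. Such tuples therefore make up at most $2t\epsilon$ of all tuples, and $S'$ is as required.

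(b) Take a grid with a row for each tuple and a column for each element. Put a site wherever the element occurs in the tuple. One service starts uniformly at the left ends of the rows and moves right to a root. A second starts uniformly at the bottoms of the columns and moves up to another root. The network is planar and acyclic. The benefit is the fraction of occurrences whose sites have dams.

The policy that leaves exactly the columns of $S$ open has service values $\alpha^*$ and $\frac12$, and benefit $\frac12$. For a policy that approximates it, let $S'$ be the set of completely open columns. Then $S'$ has size at least $\frac12-\epsilon$, and at most $\frac12+\epsilon$ of the occurrences are open. So $S'$ has size at most $\frac12+\epsilon$, and at most $2\epsilon$ of the occurrences are open outside $S'$. These lie in at most $2t\epsilon$ of the rows. At least $\alpha^*-\epsilon$ of the rows are completely open, so $S'$ is as required.

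In both cases, adjusting $S'$ to exactly one half loses at most $t\epsilon$ of the tuples, which leaves more than $\beta$. Checking the returned policies therefore decides the instance. A quasi-polynomial algorithm does so in time $2^{O(\nu^{c\xi})}$, where $c$ is the exponent in its running time $\exp(O(\log^cN))$. As in Theorem 1, we understand this exponent to be independent of $\epsilon$ and $\eta$; Theorem 2 is claimed for quasi-polynomial time in this sense. Since $\xi$ is arbitrary, the theorem follows. ∎

## 6 Conclusions

Approximating the Pareto frontier of dam placement does not require a tree. On planar and minor-free networks with a common flow, a small sacrifice of energy gives a hierarchy of sites whose parts interact through matrices of low numerical rank. Rounded dynamic programming then applies.

The result is theoretical. The exponent in the running time is large, we report no experiments, and on trees the FPTAS of Wu et al. (2018) is faster. The method does not cover dams that increase the passage of some service, or connectivity defined by the mere existence of an open route in a braided network. We leave open whether planar networks admit a polynomial-time scheme.

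## References

Bai, Y.; Shi, Q.; Grimson, M.; Flecker, A.; and Gomes, C. P. 2023. Efficiently approximating high-dimensional Pareto frontiers for tree-structured networks using expansion and compression. In *CPAIOR*.

Baker, B. S. 1994. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM* 41(1).

Bebendorf, M., and Hackbusch, W. 2003. Existence of H-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numerische Mathematik* 95.

Feige, U., and Mahdian, M. 2006. Finding small balanced separators. In *STOC*.

Flecker, A. S., et al. 2022. Reducing adverse impacts of Amazon hydropower expansion. *Science* 375.

Fletcher, R. J., et al. 2019. Towards a unified framework for connectivity that disentangles movement and mortality in space and time. *Ecology Letters* 22.

Fomin, S. 2001. Loop-erased walks and total positivity. *Transactions of the AMS* 353. arXiv:math/0004083.

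Gomes-Selman, J. M.; Shi, Q.; Xue, Y.; García-Villacorta, R.; Flecker, A. S.; and Gomes, C. P. 2018. Boosting efficiency for computing the Pareto frontier on tree structured networks. In *CPAIOR*.

Grötschel, M.; Lovász, L.; and Schrijver, A. 1981. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica* 1.

Khandekar, R.; Khot, S.; Orecchia, L.; and Vishnoi, N. K. 2007. On a cut-matching game for the sparsest cut problem. Technical report, UC Berkeley.

Khandekar, R.; Rao, S.; and Vazirani, U. 2009. Graph partitioning using single commodity flows. *Journal of the ACM* 56(4).

Khot, S. 2006. Ruling out PTAS for graph min-bisection, dense k-subgraph, and bipartite clique. *SIAM Journal on Computing* 36(4).

Könen, J.; Röglin, H.; and Stuck, T. 2025. Parameterized algorithms for computing Pareto sets. arXiv:2509.06124.

Lee, J. R. 2017. Separators in region intersection graphs. In *ITCS*. arXiv:1608.01612.

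Matoušek, J. 2014. Near-optimal separators in string graphs. *Combinatorics, Probability and Computing* 23(1). arXiv:1302.6482.

Mauá, D. D.; de Campos, C. P.; and Zaffalon, M. 2012. The complexity of approximately solving influence diagrams. In *UAI*.

Tejedor, A.; Longjas, A.; Zaliapin, I.; and Foufoula-Georgiou, E. 2015. Delta channel networks: 1. A graph-theoretic approach for studying connectivity and steady state transport on deltaic surfaces. *Water Resources Research* 51.

Wu, X.; Gomes-Selman, J.; Shi, Q.; Xue, Y.; García-Villacorta, R.; Anderson, E.; Sethi, S.; Steinschneider, S.; Flecker, A.; and Gomes, C. P. 2018. Efficiently approximating the Pareto frontier: Hydropower dam placement in the Amazon basin. In *AAAI*.

Wu, X.; Sheldon, D.; and Zilberstein, S. 2014a. Rounded dynamic programming for tree-structured stochastic network design. In *AAAI*.

Wu, X.; Sheldon, D.; and Zilberstein, S. 2014b. Stochastic network design in bidirected trees. In *NIPS*.
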